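# POLYNOMIAL PERTURBATION OF MIXED-INTEGER LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

For each solvable mixed-integer linear program with a rational constraint matrix we find the largest degree $D$ with the following property. If a polynomial of degree at most $D$ is added to the objective with a sufficiently small positive weight, and the sum is bounded below on the feasible set, then the perturbed program is solved by exactly those original solutions that minimize the polynomial. If the solution set is bounded, or the optimal value is isolated among the feasible objective values, then $D=\infty$. Otherwise $D=3$ when the recession cone of the solution set is a subspace or its projection on the integer variables has dimension at most two, and $D=2$ in all remaining cases.

Key words: Mixed-Integer Programming, Perturbation, Exact Regularization, Diophantine Approximation.

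AMS Subject Classifications: 90C11, 90C31, 90C23

---

Consider the mixed-integer linear program

$$(1)\qquad \text{Minimize } px \quad\text{subject to } Ax\ge b,\quad x\in\Lambda=Z^k\times R^{n-k}$$

where $0\le k\le n$, so that $k=0$ gives a linear program. Let $S$ be its feasible set, $\bar S$ its solution set and $\bar\theta$ its optimal value. We make two standing assumptions: $\bar S$ is nonempty, and the cone $\{d\mid Ad\ge0\}$ is generated by finitely many vectors of $\Lambda$. The second holds if $A$ is rational or if $k\le1$. The vectors $p$ and $b$ may be irrational.

For a real polynomial $f$ and $\epsilon>0$, let $\bar S(\epsilon)$ be the solution set of

$$(2)\qquad \text{Minimize } px+\epsilon f(x)\quad\text{subject to } x\in S.$$

Put $\ell(x)=px-\bar\theta$ and $\bar f=\inf_{\bar S}f$. We call $f$ *exact* if $\bar f$ is finite and, for some $\gamma>0$,

$$(3)\qquad f(x)+\gamma\ell(x)\ge\bar f\quad\text{for all } x\in S.$$

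In that case $px+\epsilon f(x)\ge\bar\theta+\epsilon\bar f+(1-\epsilon\gamma)\ell(x)$ on $S$. Hence for $0<\epsilon<1/\gamma$ the value of (2) is $\bar\theta+\epsilon\bar f$, and $\bar S(\epsilon)$ is the set of minimizers of $f$ on $\bar S$. Conversely, if a point of $\bar S$ solves (2) for one $\epsilon>0$, then (3) holds with $\gamma=1/\epsilon$. A necessary condition for exactness is that

$$(4)\qquad px+\epsilon^*f(x)\ \text{ is bounded below on } S \text{ for some } \epsilon^*>0.$$

For $k=0$ and $\bar f$ attained, Mangasarian and Meyer [20, Theorem 4] proved that (4) is sufficient in three cases: $f$ is convex, $f$ has a Lipschitz property uniformly along $\bar S$, or $f$ is smooth and $\bar S$ is compact. They also gave a polynomial of degree five for which (4) is not sufficient. The theory was extended to convex programs in [9,11], and the admissible range of $\epsilon$ is studied in [10,12]. For $k=0$ the quadratic case follows from the Lipschitz continuity of the value of a parametric quadratic program; see [18].

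Inequality (3) is also an exact penalty property. General criteria for that property, such as calmness of the value function, are given in [7,16,23]. With integer variables, exact penalties are known for linear objectives [8], convex quadratic objectives [13], and convex objectives under boundedness or recession conditions [3]. A cubic that is bounded below on a polyhedron attains its infimum [1,17], and this remains true with one integer variable [6].

Here we decide, for every program (1) and every degree, whether (4) implies exactness for all polynomials of that degree. The answer involves

$$\bar K=\{d\mid Ad\ge0,\ pd=0\}\qquad\text{and}\qquad r=\dim\pi(\bar K),$$

where $\pi$ is the projection on the $k$ integer variables. The cone $\bar K$ is generated by vectors of $\Lambda$. Thus $\bar S$ is bounded exactly when $\bar K=\{0\}$, and $r$ is at most the number of integer variables that are unbounded on $\bar S$. We call $\bar\theta$ *isolated* if it is an isolated point of $\{px\mid x\in S\}$.

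Theorem 1 gives sufficient conditions for exactness, and Theorem 2 is the inequality behind its cubic part. Theorem 3 shows that the degrees in Theorem 1 cannot be raised for any program (1). Corollary 1 records the resulting classification, and Corollary 2 is an exact penalty theorem. The main new fact is the dividing line for cubics between $r=2$ and $r=3$, which comes from the rate at which lattice points approach an irrational ray.

**Theorem 1.** Let $f$ be a polynomial satisfying (4). Then $f$ is exact under each of the following conditions:

(a) $\bar S$ is bounded or $\bar\theta$ is isolated.

(b) $f$ has degree at most two.

(c) $f$ has degree three, and either $r\le2$ or $\bar K$ is a subspace.

We use three lemmas, whose proofs are in the Appendix. The first rests on Meyer's decomposition of a mixed-integer set [21]. The third is a square-root error bound of the kind due to Luo and Pang [19]. The Euclidean norm is written $|\cdot|$, and $c$ denotes positive constants that may change from line to line.

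**Lemma 1.** Let $P$ be a polyhedron whose recession cone $K$ is generated by finitely many vectors of $\Lambda$, and let $X=P\cap\Lambda$ be nonempty. Let $a$ be an affine function that is nonnegative on $X$. Put $X_0=\{x\in X\mid a(x)=0\}$, and let $K_0$ be the face of $K$ formed by the directions along which $a$ is constant. Then there are $\eta,c>0$ such that:

(a) The set $\{x\in X\mid a(x)<\eta\}$ is covered by finitely many sets $E+K_0$, where $E\subset X$ is a polytope.

(b) Each $x\in X$ with $a(x)<\eta$ equals $(1-\tau)z+\tau w$, where $z\in X_0$, $[z,w]\subset X$, $|w-z|\le c$ and $0\le\tau\le a(x)/\eta$.

(c) If $X_0\neq\emptyset$, then $\operatorname{dist}(x,X_0)\le c\,a(x)$ for all $x\in X$.

**Lemma 2.** Let $\varphi$ be a polynomial with $\varphi(0)\ge0$, and let $\varphi\ge-M$ and $\varphi''\le H$ on $[0,1]$, where $M,H\ge0$. Then

$$\varphi(\tau)\ge-\tau\,(M/\sigma+H\sigma/2)\quad\text{for all }\tau\in[0,1],\ \sigma\in(0,1].$$

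**Lemma 3.** Let $g$ be a polynomial of degree at most two that is nonnegative on a polyhedron $Q$. Its zero set $Y$ in $Q$ is a finite union of polyhedra. There are $g_0,c>0$ such that, if $x\in Q$ and $g(x)\le g_0$, then $Y\ne\emptyset$ and $\operatorname{dist}(x,Y)\le c\sqrt{g(x)}$.

**Proof of Theorem 1.** By (4), $\bar f$ is finite and $F=f-\bar f+\ell/\epsilon^*$ satisfies $F\ge-M$ on $S$ for some $M>0$. Also $F\ge0$ on $\bar S$. It suffices to find $\gamma$ with $F+\gamma\ell\ge0$ on $S$.

Apply Lemma 1 with $X=S$ and $a=\ell$, so that $K_0=\bar K$. Where $\ell\ge\eta$, any $\gamma\ge M/\eta$ will do. After decreasing $\eta$, this settles the case of an isolated $\bar\theta$.

If $\bar S$ is bounded or $f$ has degree at most two, the Hessian of $F$ is uniformly bounded on the segments $[z,w]$ of Lemma 1(b). Apply Lemma 2 with $\sigma=1$ to $F$ on these segments. It gives $F(x)\ge-c\tau\ge-c\ell(x)/\eta$ whenever $\ell(x)<\eta$. This proves (a) and (b). Part (c) follows from the next theorem. $\square$

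For that theorem we need three published results.

(i) A polynomial of degree at most three that is unbounded below on a polyhedron is unbounded below on a ray contained in it [4, Theorem 5.2].

(ii) If the components of $y\in R^m$ are linearly independent over the rationals, then $\{ty\mid t\ge0\}$ is dense modulo $Z^m$ [14, Theorem 444].

(iii) If $\vartheta$ is irrational and $\alpha$ is real, then $N\vartheta-\alpha$ is within $3/N$ of an integer for infinitely many positive integers $N$ [14, Theorem 440].

The use of points of least norm in Case 1 below is taken from proofs of Frank–Wolfe type theorems [1,4,17]. Lattice points near irrational rays were used by Del Pia [5] to study unboundedness of integer cubic programs.

**Theorem 2.** In the setting of Lemma 1, let $F$ be a polynomial of degree at most three that is bounded below on $X$ and nonnegative on $X_0$. If $K_0$ is a subspace or $\dim\pi(K_0)\le2$, then for some $\gamma>0$

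$$(5)\qquad F(x)+\gamma a(x)\ge0\quad\text{for all }x\in X.$$

**Proof.** We use induction on $k$, for all $n$ at once. For $k=0$ the argument ends in Case 1, which needs no induction hypothesis. Suppose that (5) fails for every $\gamma$.

For large $\gamma$ the inequality holds where $a\ge\eta$. It therefore fails for every $\gamma$ on $\Lambda\cap(E+K_0)$, for one of the sets in Lemma 1(a). Take a minimal face of $E+K_0$ on whose points in $\Lambda$ it still fails for every $\gamma$. From now on $P$ denotes this face, and $X=P\cap\Lambda$. After renaming $E$ and $K$ we have

$$P=E+K=\{x\mid Bx\ge\beta\},$$

where $E\subset\Lambda$ is a polytope and $K$ is a face of $K_0$. Thus $K$ has generators $v_1,\dots,v_q\in\Lambda$, and either $K$ is a subspace or $\dim\pi(K)\le2$. The function $a$ is nonnegative on $P$ and constant along $K$.

Choose $x_j\in X$ with

$$(6)\qquad F(x_j)+j\,a(x_j)<0,\qquad j=1,2,\dots$$

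Since $X$ is closed, we may arrange that no $x\in X$ of smaller norm has both $F(x)\le F(x_j)$ and $a(x)\le a(x_j)$. The values $F(x_j)$ are negative and bounded, and $0<a(x_j)\to0$. For large $j$, Lemma 1(b) gives

$$(7)\qquad x_j=(1-\tau_j)z_j+\tau_jw_j,\qquad a(z_j)=0,\qquad \tau_j\le c\,a(x_j),$$

where the segments $[z_j,w_j]\subset X$ have bounded length. Along a bounded subsequence we would have $F(x_j)\ge F(z_j)-c\tau_j\ge-c\,a(x_j)$, contrary to (6). Hence $t_j=|x_j|\to\infty$, and on passing to a subsequence $x_j/t_j\to d\in K$.

Let $F_3$ be the homogeneous cubic part of $F$. For $x\in X$ and $v\in K\cap\Lambda$ the points $x+v,x+2v,\dots$ lie in $X$, so $F_3(v)\ge0$. By homogeneity and density $F_3\ge0$ on $K$. Also $F_3(d)=\lim F(x_j)/t_j^3=0$. Consequently

$$F(x+td)=F(x)+t\,g(x)+t^2h(x),$$

where $g(x)=\nabla F(x)d$ has degree at most two and $h(x)=\frac12d^T\nabla^2F(x)d$ is affine with gradient $\nabla F_3(d)$.

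*We claim that $h=0$ on $P$.* Since $d$ minimizes $F_3$ on $K$, the function $h$ is nondecreasing along $K$ and constant along $d$. Its minimum $h_0$ on $P$ is therefore attained in $E\subset X$, and $\Delta_j=h(x_j)-h_0=o(t_j)$. By Lemma 1(c) there are $x_j'\in X$ with $h(x_j')=h_0$ and $|x_j-x_j'|\le c\Delta_j$.

On the segment $[x_j',x_j]$ we have $\nabla F=t_j^2(\nabla F_3(d)+o(1))$. Thus for large $j$

$$F(x_j)-F(x_j')\ge t_j^2\Delta_j/2,\qquad |a(x_j)-a(x_j')|\le c\Delta_j.$$

By (6), for each fixed $\gamma$ we get $F(x_j')+\gamma a(x_j')<0$ when $j$ is large. So (5) fails for every $\gamma$ on the face where $h=h_0$. By minimality that face is $P$.

Now write $x_j=e_j+u_j$ with $e_j\in E$ and $u_j\in K$. Taylor's formula at $e_j$ and $F_3(u_j)\ge0$ give $F(x_j)\ge t_j^2(h_0+o(1))$, so $h_0\le0$. For the opposite inequality write $d=\sum\lambda_iv_i$ with $\lambda_i\ge0$, and fix $x\in E$. For $t\geq0$ the point $x+\sum\lfloor t\lambda_i\rfloor v_i$ of $X$ is the sum of $td$ and a bounded point of the affine hull of $P$. The value of $F$ there is $t^2h_0+O(t)$, so $h_0\ge0$. This proves the claim.

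Define the subspace

$$L=\{e\mid B_ie=0\text{ for each row } B_i \text{ with } B_id=0\}.$$

It is the span of the smallest face of $K$ containing $d$, and so it is spanned by some of the $v_i$. In particular $a$ is constant along $L$, and $P+L$ lies in the affine hull of $P$. The claim gives

$$(8)\qquad F(x+td)=F(x)+t\,g(x)\quad\text{for }x\in P+L,\ t\in R.$$

A point of $P+L$ satisfies every inequality of $P$ with $B_id=0$. We therefore have the following rule, which also holds with $K$ in place of $P$.

(9) Suppose $B_iv>0$ whenever $B_id>0$. If $u_j\in P+L$, $s_j\to\infty$ and $u_j/s_j\to v$, then $u_j\in P$ for large $j$.

**Case 1.** $sd\in\Lambda$ for some $s>0$.

The points $x_j+sd,\ x_j+2sd,\dots$ lie in $X$, so $g(x_j)\ge0$ by (8). For large $j$ the point $x_j-sd$ has smaller norm than $x_j$, and it lies in $X$ by (9). Neither $F$ nor $a$ is larger there than at $x_j$. This contradicts the choice of $x_j$.

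In the remaining cases the smallest rational subspace $W\subset R^k$ containing $\pi(d)$ has dimension at least two. After a unimodular change of the integer variables, $W$ is a coordinate subspace. The components of $\pi(d)$ in $W$ are then linearly independent over the rationals. Let $\Lambda'\supset\Lambda$ be obtained by dropping integrality of the coordinates in $W$.

The subspace $\pi(L)$ is rational and contains $\pi(d)$, so it contains $W$. Vectors of $W$ can thus be lifted linearly to $L$. From (ii) and compactness of the torus we obtain:

(10) For each $\delta>0$ there is $T$ such that, for every $x\in\Lambda'$, some $t\in[0,T]$ and some $e\in L$ with $|e|\le\delta$ satisfy $x+e-td\in\Lambda$.

Let $x\in(P+L)\cap\Lambda'$. Apply (10) to $x+sd$ with $\delta$ small and $s$ large, and use (9). This produces sequences with

$$(11)\qquad x+e_i+s_id\in X,\qquad e_i\in L,\qquad e_i\to0,\qquad s_i\to\infty.$$

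The values $F(x+e_i)+s_ig(x+e_i)$ of $F$ at these points are bounded below. Hence

$$(12)\qquad g\ge0\quad\text{on }(P+L)\cap\Lambda'.$$

**Case 2.** Case 1 does not hold, and $K$ is a subspace.

Here $L=K$ and $P+L=P$, so (11) can also be arranged with $s_i\to-\infty$. Thus $g=0$ on $P\cap\Lambda'$. For $x\in P\cap\Lambda'$, apply (8) at the points (11) to get

$$F(x+e_i+s_id)=F(x+e_i)\to F(x).$$

The value of $a$ at these points is $a(x)$. So $F$ is bounded below on $P\cap\Lambda'$, and it is nonnegative at the zeros of $a$ in that set. Since $\Lambda'$ has fewer integer variables, the induction hypothesis gives (5) on $P\cap\Lambda'\supset X$, a contradiction.

**Case 3.** Case 1 does not hold, and $\dim\pi(K)\le2$.

Now $W$ has dimension two and is the span of $\pi(K)$. Therefore $P+L\subset\Lambda'$, and $g\ge0$ on $P+L$ by (12). We proceed in four steps.

*Step 1. If $x\in P$ and $g(x)=a(x)=0$, then $F(x)\ge0$.*

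After changing the sign of a coordinate if necessary, the components of $\pi(d)$ in $W$ are $\mu(1,\vartheta)$ with $\mu>0$ and $\vartheta$ irrational. Let $(y_1,y_2)$ be the corresponding components of $x$. For $s=(N-y_1)/\mu$, those of $x+sd$ are

$$(N,\ N\vartheta+y_2-y_1\vartheta).$$

By (iii) we can therefore arrange (11) with $|e_i|\le c/s_i$. Since $g\ge0$ on $x+L$ and $g(x)=0$, we have $0\le g(x+e_i)\le c|e_i|^2$. Hence $s_ig(x+e_i)\to0$, and (8) gives $F(x+e_i+s_id)\to F(x)$. These points are zeros of $a$ in $X$, so $F(x)\ge0$.

*Step 2. $F$ is bounded below on a polyhedron around the direction $d$.*

Let $K'$ be the cone generated by the polytope $\{v\in K\mid\|v-d\|_\infty\le\delta_0\}$. Take $\delta_0>0$ so small that $B_iv>0$ on this polytope whenever $B_id>0$. Put $Q=E+K'\subset P$, and suppose that $F$ is unbounded below on $Q$.

By (i) there are $x\in Q$, a nonzero $d'\in K'$ and $\kappa>0$ with $F(x+sd')\le-\kappa s$ for large $s$. Then $F_3(d')=0$. Since $d'+e\in K$ for all small $e\in L$, the gradient $\nabla F_3(d')$ is orthogonal to $L$. The coefficient of $s^2$ in $F(x+e+sd')$ is thus independent of $e\in L$, and

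$$F(x+e+sd')\le F(x+sd')+c_1(1+s)|e|\quad\text{for }e\in L,\ |e|\le1,\ s\ge0,$$

with a constant $c_1$. Fix $0<\delta\le1$ with $c_1\delta<\kappa$, and apply (10) to $x+sd'$. The resulting point $u=x+e+sd'-td$ lies in $X$ for large $s$, by (9). By (8) and (12),

$$F(u)\le F(u+td)\le-\kappa s+c_1(1+s)\delta\to-\infty.$$

This is impossible, so $F$ is bounded below on $Q$.

*Step 3. For some $\gamma_1$ the function $G=F+\gamma_1a$ satisfies*

$$(13)\qquad G(x+td)\ge-c/t\quad\text{for }x\in Q,\ t>0.$$

By Lemma 3 the zero set $Y$ of $g$ in $Q$ is a union of finitely many polyhedra $Y_i$. Steps 1 and 2 allow us to apply the case $k=0$ of the theorem on each $Y_i$. This gives $\gamma_1>0$ with $G\ge0$ on $Y$.

The function $G$ is bounded below on $Q$. Apply the case $k=0$ again, now to $G(x)$ and the affine function $\sigma$ on each polyhedron

$$\{(x,y,\sigma)\mid x\in Q,\ y\in Y_i,\ \|x-y\|_\infty\le\sigma\}.$$

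If $Y\neq\emptyset$ we obtain $G(x)\ge-c\operatorname{dist}(x,Y)$ on $Q$. It follows that $G\ge-c_2\sqrt g$ on $Q$ for some $c_2$: use Lemma 3 where $g\le g_0$, and the lower bound on $G$ where $g>g_0$. By (8),

$$G(x+td)\ge t\,g(x)-c_2\sqrt{g(x)}\ge-c_2^2/(4t).$$

*Step 4. The contradiction.*

Let $u$ lie on the segment $[z_j,w_j]$ of (7), and write $u=e+v$ with $e\in E$ and $v\in K$. Then $v/t_j\to d$, uniformly in $u$. By (9) for $K$, the vector $(2/t_j)(v-t_jd/2)$ lies in $K$ for large $j$. It tends to $d$, and so it lies in $K'$. Hence $u-t_jd/2\in Q$, and (13) gives $G(u)\ge-c/t_j$.

The function $\varphi(\tau)=G((1-\tau)z_j+\tau w_j)$ thus satisfies $\varphi(0)\ge0$ and $\varphi\ge-c/t_j$ on $[0,1]$. Since the Hessian of $G$ is affine, $\varphi''\le ct_j$ there. Lemma 2 with $\sigma=1/t_j$ yields

$$F(x_j)+\gamma_1a(x_j)=\varphi(\tau_j)\ge-c\tau_j\ge-c\,a(x_j),$$

with constants independent of $j$. This contradicts (6). $\square$

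Step 1 needs lattice points within $o(s^{-1/2})$ of a ray at height $s$. In three dimensions there are rays for which no such points exist, and the following one suffices for a converse. Let $\xi=2^{1/3}$, let $\zeta$ be a nonreal cube root of 2, and define for $y\in R^3$

$$\rho(y)=y_1+\xi y_2+\xi^2y_3,\qquad \Phi(y)=y_1+\zeta y_2+\zeta^2y_3,$$

$$(14)\qquad \mathcal N(y)=\rho(y)\,|\Phi(y)|^2=y_1^3+2y_2^3+4y_3^3-6y_1y_2y_3.$$

Since $t^3-2$ is irreducible over the rationals, $\mathcal N(y)$ is a nonzero integer for every nonzero $y\in Z^3$. The kernel of $\Phi$ is the line through $(\xi^2,\xi,1)$.

The number $\omega=1+\xi+\xi^2=1/(\xi-1)$ is a unit of $Z[\xi]$ of norm one. Define $y^j\in Z^3$ by $\rho(y^j)=\omega^j$ for $j\geq0$. Then

$$(15)\qquad y^j\ge y^0=(1,0,0),\qquad |y^j|\le\omega^j,\qquad |\Phi(y^j)|=\omega^{-j/2}.$$

Such norm forms appear in cubic optimization in [2,4,5]. In [2] their units and congruences are used to produce long optimal solutions.

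**Theorem 3.** Let $\bar S$ be unbounded and let $\bar\theta$ not be isolated. Then there is a polynomial $f$ of degree at most four that is nonnegative on $S$ and attains its minimum on $\bar S$, such that no point of $\bar S$ solves (2) for any $\epsilon>0$. If in addition $r\ge3$ and $\bar K$ is not a subspace, then $f$ can be taken of degree three.

**Proof.** We construct $f\ge0$ on $S$ with a positive minimum on $\bar S$, and points $x_j\in S$ with $\ell(x_j)\to0$ and $f(x_j)\to0$. The infimum in (2) is then $\bar\theta$, whereas its objective is at least $\bar\theta+\epsilon\bar f>\bar\theta$ on $\bar S$.

Apply Lemma 1(b) to a point of $S$ where $\ell$ is small and positive. It gives $z\in\bar S$ and a vector $u$ with $pu=1$ such that $z+\sigma u\in S$ for all small $\sigma\ge0$. In particular $\pi(u)=0$.

**Degree four.** Take a nonzero $d\in\bar K\cap\Lambda$ and put

$$f(x)=(1-\ell(x)\,d^Tx)^2,\qquad x_j=z+jd+u/(j|d|^2).$$

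Then $f=1$ on $\bar S$, and for large $j$ the points $x_j$ have the required properties.

**Degree three.** Choose $v_1,v_2,v_3\in\bar K\cap\Lambda$ with linearly independent images under $\pi$. Since $\bar K$ is not a subspace, it has a generator $v_0\in\Lambda$ with $Av_0\ne0$. On replacing $v_1$ by $v_0$ plus a large integer multiple of $v_1$, we may assume that $A_*v_1>0$ for some row $A_*$ of $A$.

Choose an integer $3\times k$ matrix $T$ and a positive integer $N$ such that $T\pi(v_i)$ is $N$ times the $i$th unit vector. Define the affine maps

$$y(x)=y^0+2T\pi(x-z),\qquad \psi(y)=z+\frac1{2N}\sum_{i=1}^3(y-y^0)_i\,v_i.$$

Then $y(\psi(y))=y$. On $S$ the vector $y(x)$ is integral with an odd first component, so it is nonzero.

Since $\omega$ is a unit of the finite ring $Z[\xi]/(2N)$, we have $y^j\equiv y^0\pmod{2N}$ for infinitely many $j$. For these $j$, (15) shows that $\psi(y^j)-z\in\bar K\cap\Lambda$. Keep a subsequence of them along which $\omega^{j/2}\Phi(y^j)$ converges to a complex number $\nu$, and put

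$$x_j=\psi(y^j)+\omega^{-j/2}u.$$

For large $j$ we have $x_j\in S$, $y(x_j)=y^j$ and $\ell(x_j)=\omega^{-j/2}$. Let $\Gamma$ be the line $\psi(\ker\Phi)$. By (15), $\operatorname{dist}(x_j,\Gamma)\to0$. The direction $d=\xi^2v_1+\xi v_2+v_3$ of $\Gamma$ satisfies $A_*d>0$ and $pd=0$.

The function $A_*x$ is bounded below on $\bar S$. Lemma 1(b), applied on $\bar S$ to its excess over the infimum, shows that it has a minimizer $\hat x\in\bar S$. By Lemma 1(c) the affine function

$$a(x)=A_*(x-\hat x)+C\ell(x)$$

is nonnegative on $S$ for a sufficiently large constant $C$. For $\kappa>0$ define the cubic

$$f(x)=(1+\kappa a(x))\,|\Phi(y(x))-\ell(x)\nu|^2+\operatorname{dist}(x,\Gamma)^2.$$

It is nonnegative on $S$ and positive on $\bar S$. Moreover $f(x_j)=O(\omega^j)\,o(\omega^{-j})+o(1)\to0$.

It remains to choose $\kappa$ so that the minimum on $\bar S$ is attained. The value $f(\hat x)$ does not depend on $\kappa$. Let $x\in\bar S$ satisfy $f(x)\le f(\hat x)$. Then $\operatorname{dist}(x,\Gamma)^2\le f(\hat x)$. Since $a$ is not constant on $\Gamma$ and $a(x)\ge0$, both $|x|$ and $|\rho(y(x))|$ are at most $c_3(1+a(x))$, with $c_3$ independent of $\kappa$. By (14),

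$$f(\hat x)\ge f(x)\ge\frac{1+\kappa a(x)}{c_3(1+a(x))}.$$

For $\kappa>c_3f(\hat x)$ this bounds $a(x)$, and hence $|x|$. The level set is therefore compact, and $f$ attains a positive minimum on $\bar S$. $\square$

**Example 1.** Failure at $r=3$ can occur with integer data. Minimize $\sigma$ subject to

$$y\in Z^3,\quad y\ge0,\quad y_1\ge1,\quad w\in R^3,\quad w\ge0,\quad \|w-y\|_\infty\le\sigma,$$

and take $f=\mathcal N(w)$. By (14), $f\ge0$ on $S$. On $\bar S$ we have $w=y$, and the minimum of $f$ is 1, attained at $y^0$. By (15) the points $y^j$ approach the ray through $(\xi^2,\xi,1)$, on which $\mathcal N$ vanishes. So there are feasible points with $f=0$ and $\sigma\to0$, and no point of $\bar S$ solves (2) for any $\epsilon>0$.

**Example 2.** Attainment of the infimum is lost already at $r=2$, although exactness is not. Let $p=0$ and $S=\{x\in Z^2\times R\mid x\ge0,\ x_1\ge1\}$. Then $\mathcal N>0$ on $S$ because $\xi$ is irrational. Take integers with $|x_1-\xi x_2|<1/x_2$ and $x_2\to\infty$, and put $x_3=x_2/\xi$. Then $\Phi(x)=x_1-\xi x_2$ and $\mathcal N(x)\to0$. Thus Theorem 1(c) covers problems whose minimization cannot be confined to a compact set.

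**Example 3.** The standing assumption on the recession cone cannot be omitted from Theorem 1. Minimize $x_1-\sqrt2x_2$ over the integer points with $x_1\ge\sqrt2x_2\ge0$. The only solution is $0$, where $f(x)=(x_1^2-2x_2^2-1)^2$ equals 1. Along the positive solutions of Pell's equation $f=0$ and $px\to0$, so $f$ is not exact.

Theorems 1 and 3 combine into the classification announced above.

**Corollary 1.** Let $D$ be the supremum of the integers $m$ such that every polynomial of degree at most $m$ satisfying (4) is exact for (1). If $\bar S$ is bounded or $\bar\theta$ is isolated, then $D=\infty$. Otherwise

$$D=\begin{cases}3&\text{if } r\le2\text{ or }\bar K\text{ is a subspace},\\[2pt] 2&\text{if } r\ge3\text{ and }\bar K\text{ is not a subspace}.\end{cases}$$

**Proof.** Theorem 1 gives the lower bounds. The polynomials of Theorem 3 satisfy (4) and are not exact, which gives the upper bounds. $\square$

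The last result carries the exact penalty property of [8,13] over to nonconvex quadratic and cubic objectives.

**Corollary 2.** Let $A$ and $A'$ be rational matrices, let $X=\{x\in\Lambda\mid Ax\ge b\}$, and let $X'=\{x\in X\mid A'x=b'\}$ be nonempty. Let $f$ be a polynomial of degree at most three. If the degree is three, assume that at most two integer variables are unbounded on $X'$. Suppose that $f(x)+\gamma\|A'x-b'\|$ is bounded below on $X$ for some $\gamma>0$, where the norm is arbitrary. Then for all large $\gamma$ this function has the same infimum and the same minimizers on $X$ as $f$ has on $X'$.

**Proof.** Apply Theorem 1 to the problem of minimizing $\sigma$ subject to $x\in X$ and $\|A'x-b'\|_\infty\le\sigma$. Its solution set is $X'\times\{0\}$, and $r\le2$ in the cubic case. By equivalence of norms, (4) holds and (3) gives $f(x)+\gamma_0\|A'x-b'\|\ge\inf_{X'}f$ on $X$ for some $\gamma_0$. Any $\gamma>\gamma_0$ will do. $\square$

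Example 1, read as a penalization of $w=y$, shows that "two" cannot be replaced by "three" in Corollary 2.

## Appendix

**Proof of Lemma 1.** Write $P=P_0+K$ with $P_0$ a polytope, and let $v_1,\dots,v_q\in\Lambda$ generate $K$. The set

$$\bar E=\Lambda\cap\Big(P_0+\sum_i[0,1]v_i\Big)\subset X$$

is a finite union of polytopes, one for each value of its integer variables. Rounding down the coefficients of the $v_i$ shows that $X$ consists exactly of the points

$$x=e+\sum_in_iv_i,\qquad e\in\bar E,\quad n_i\in\{0,1,2,\dots\}.$$

We have $a(x)=a(e)+\sum n_i\alpha_i$, where each $\alpha_i\ge0$ because $a\ge0$ on $X$. The $v_i$ with $\alpha_i=0$ generate $K_0$. Let $\eta$ be the least positive number among 1, the $\alpha_i$, and the values of $a$ at the vertices of the polytopes forming $\bar E$.

If $a(x)<\eta$, then $n_i=0$ whenever $\alpha_i>0$. This gives (a).

For such an $x$, write $e$ as a convex combination of the vertices of its polytope, and let $\tau$ be the total weight of the vertices where $a>0$. Then $\tau\eta\le a(x)<\eta$. Hence $e=(1-\tau)z'+\tau w'$, with $z'$ and $w'$ in that polytope and $a(z')=0$. Adding $\sum n_iv_i$ to $z'$ and $w'$ gives (b).

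Part (c) follows from (b) when $a(x)<\eta$. Otherwise fix $z_0\in X_0$ and put $z=z_0+\sum_{\alpha_i=0}n_iv_i$, which lies in $X_0$. Both 1 and $\sum_{\alpha_i>0}n_i$ are at most $a(x)/\eta$, so

$$|x-z|\le|e-z_0|+\sum_{\alpha_i>0}n_i|v_i|\le c\,a(x).\qquad\square$$

**Proof of Lemma 2.** For $\tau\ge\sigma$ we have $\varphi(\tau)\ge-M\ge-\tau M/\sigma$. On $[0,\sigma]$ the function $\varphi(\tau)+H\tau(\sigma-\tau)/2$ is concave. It lies above its chord, and so it is at least $-\tau M/\sigma$. $\square$

**Proof of Lemma 3.** We follow the polyhedral method of Robinson [22]. Write $Q=\{x\mid Bx\ge\beta\}$. For each set $I$ of rows define the polyhedra

$$\Omega_I=\{(y,v)\mid y\in Q,\ B_Iy=\beta_I,\ \nabla g(y)-v\in\operatorname{cone}\{B_i\mid i\in I\}\},$$

$$Y_I=\{y\mid(y,0)\in\Omega_I\}.$$

If $z\in Y_I$ and $B_Iy=\beta_I$, then $\nabla g(z)(y-z)=0$. Hence $g$ is constant on the convex set $Y_I$, and for such $y$ and $z$

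$$(16)\qquad |g(y)-g(z)|\le c|y-z|^2.$$

Each zero of $g$ in $Q$ is a minimizer, so it satisfies the Karush-Kuhn-Tucker conditions and lies in some $Y_I$. Thus $Y$ is the union of those $Y_I$ on which $g=0$.

Given $x\in Q$, let $y$ minimize $g(y)+|y-x|^2$ over $Q$, and put $v=2(x-y)$. Then $g(y)\le g(x)$, $|v|\le2\sqrt{g(x)}$, and $(y,v)\in\Omega_I$ for the set $I$ of rows active at $y$.

The finitely many projections of the $\Omega_I$ on the variable $v$ are closed. So if $g(x)$ is small enough, any of them that contains $v$ also contains $0$, and $Y_I\ne\emptyset$. By Hoffman's theorem [15], the distance to a nonempty polyhedron is at most a constant times the violation of its defining inequalities. This gives $z\in Y_I$ with $|y-z|\le c|v|$. Hence $|x-z|\le c\sqrt{g(x)}$, and $g(z)\le c\,g(x)$ by (16).

Finally, $g$ takes only finitely many values on the union of the $Y_I$. Therefore $g(z)=0$ when $g(x)$ is small enough. $\square$

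## References

1. V. G. Andronov, E. G. Belousov & V. M. Shironin: "On Solvability of the Problem of Polynomial Programming" (in Russian), Izvestija Akademii Nauk SSSR, Tekhnicheskaja Kibernetika 4, 1982, 194–197.
2. C. Ari, A. Del Pia & R. Hildebrand: "Cubic Integer Programming: Unboundedness and the Size of Optimal Solutions", arXiv:2612.15838.
3. A. Bhardwaj, V. Narayanan & A. Pathapati: "Exact Augmented Lagrangian Duality for Mixed Integer Convex Optimization", arXiv:2209.13326.
4. D. Bienstock, A. Del Pia & R. Hildebrand: "Complexity, Exactness, and Rationality in Polynomial Optimization", Mathematical Programming 197, 2023; arXiv:2011.08347.
5. A. Del Pia: "Towards a Geometric Characterization of Unbounded Integer Cubic Optimization Problems via Thin Rays", preprint, 2025.
6. A. Del Pia & B. Sommerfeld: "Frank-Wolfe Theorems for Mixed Integer Quadratic Optimization", arXiv:2611.15055.
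7. M. V. Dolgopolik: "A Unifying Theory of Exactness of Linear Penalty Functions", arXiv:1802.00404.
8. M. J. Feizollahi, S. Ahmed & A. Sun: "Exact Augmented Lagrangian Duality for Mixed Integer Linear Programming", Mathematical Programming 161, 2017.
9. M. C. Ferris & O. L. Mangasarian: "Finite Perturbation of Convex Programs", Applied Mathematics and Optimization 23, 1991.
10. M. P. Friedlander, S. Kubal, Y. Plan & M. S. Scott: "Average-Case Thresholds for Exact Regularization of Linear Programs", arXiv:2510.13083.
11. M. P. Friedlander & P. Tseng: "Exact Regularization of Convex Programs", SIAM Journal on Optimization 18, 2007.
12. A. González-Sanz & M. Nutz: "Quantitative Convergence of Quadratically Regularized Linear Programs", arXiv:2408.04088.
13. X. Gu, S. Ahmed & S. S. Dey: "Exact Augmented Lagrangian Duality for Mixed Integer Quadratic Programming", SIAM Journal on Optimization 30, 2020.
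14. G. H. Hardy & E. M. Wright: "An Introduction to the Theory of Numbers", fifth edition, Oxford University Press, 1979.
15. A. J. Hoffman: "On Approximate Solutions of Systems of Linear Inequalities", Journal of Research of the National Bureau of Standards 49, 1952, 263–265.
16. L. Jiao, T.-S. Pham & N. V. Tuyen: "Exact Penalty Functions in Optimization with Unbounded Constraint Sets", arXiv:2507.03424.
17. D. Klatte: "On a Frank-Wolfe Type Theorem in Cubic Optimization", Optimization 68, 2019, 539–547.
18. D. Klatte: "Lipschitz Stability for a Class of Parametric Optimization Problems with Polyhedral Feasible Set Mapping", Optimization Online, 2025.
19. Z.-Q. Luo & J.-S. Pang: "Error Bounds for Analytic Systems and Their Applications", Mathematical Programming 67, 1994.
20. O. L. Mangasarian & R. R. Meyer: "Nonlinear Perturbation of Linear Programs", Computer Sciences Technical Report #326, University of Wisconsin, Madison, June 1978.
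21. R. R. Meyer: "On the Existence of Optimal Solutions to Integer and Mixed-Integer Programming Problems", Mathematical Programming 7, 1974, 223–235.
22. S. M. Robinson: "Some Continuity Properties of Polyhedral Multifunctions", Mathematical Programming Study 14, 1981.
23. "Strong Duality in Nonconvex Constrained Programming via Image Space Analysis and Nonlinear Cone Separation", arXiv:2612.34844.
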